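# Recursive ridge regression at the batch rate, up to logarithms, for every convex loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a one-pass algorithm for ridge problems with i.i.d. data and an arbitrary convex loss in dimension $p$. Up to logarithmic factors, it reaches excess risk $r$ from $p(1+v(r)/r^2)$ observations, where $v(r)$ is the largest variance of the excess loss among the $r$-optimal points. This is the classical sample size of the batch method. Neither smoothness nor strong convexity is assumed, and the conditioning enters only through logarithms. Under local regularity conditions, a second call to the algorithm gives an efficient estimator. In the well-specified logistic model, a variant chooses the penalty from a grid during the same pass. It satisfies an oracle inequality in Hellinger distance, with an absolute constant, for every design with finite second moments. Up to logarithmic factors and the size of the grid, memory of order $p^2$ suffices. The algorithms run in polynomial time.

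**Keywords:** Ridge regression; recursive estimation; stochastic optimization; logistic regression; cutting-plane methods

## 1. Introduction

The ridge penalty was introduced to stabilize linear regression with strongly correlated predictors [15], and it plays the same role in logistic regression [18]. When the observations form a stream, one would like to read each of them once and still do as well as the batch estimator.

Building on [4], Godichon-Baggioni, Portier and Lu [12] constructed stochastic Newton algorithms for this purpose. They proved asymptotic efficiency for a fixed distribution and a fixed penalty $\lambda$, and later work reduced the cost of such methods [13]. Their experiments suggest more than their theorems cover. With $\lambda=1/n$, the condition number of the criterion can be as large as the sample size, and yet the recursive and batch methods are equally accurate. This raises the question of whether one pass can match the batch method at a given sample size, however badly the problem is conditioned. They also leave open how to choose $\lambda$ when the data are not stored.

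For the batch method, a simple answer is known. Under sub-Gaussian assumptions, about $p\,v(r)/r^2$ observations give excess risk $r$, where $v(r)$ measures the fluctuations of the excess loss over the $r$-optimal points [25, Section 5.3]. The one-pass guarantees that we know of involve further quantities. Those for stochastic gradient methods, including variance-reduced and accelerated ones, depend polynomially on a condition number [2, 6, 11]. Adaptive second-order methods pay a term proportional to the gradient bound times the diameter of the domain [17]. For logistic regression, the fast online predictors have bounds linear in the norm of the parameter (see [1] and its references). The Bayesian predictors avoid this factor, but they keep all the data and do not return a parameter vector [7, 10, 16].

We obtain the following results for i.i.d. data.

* For every convex loss, one pass attains the batch sample size up to logarithms, with only a finite local variance (Theorem 1).
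* The estimator can be made efficient when the Hessian and the gradient noise are stable on a neighbourhood of statistical size (Theorems 2 and 4).
* In the well-specified logistic model, one pass chooses $\lambda$ from a grid. For every design with finite second moments, it attains a risk bound of the order known for Bayesian methods that keep all the data (Theorem 3).

The algorithm is a noise-tolerant version of the centre-of-gravity method [5, 20, 23]. It makes about $p$ cuts, so each cut can use only about $n/p$ observations. The difficulty is that such a gradient estimate is mostly noise, and that with heavy tails a fixed proportion of the cuts can be wrong by a wide margin. We therefore make soft cuts, with slopes chosen so that correct cuts compensate for wrong ones in expectation.

Several ingredients have precedents. Stochastic cutting planes with uniformly accurate gradients are studied in [9]. Marsden et al. [22] observed that accuracy in the direction of the minimizer is enough, and exploited this under a uniform light-tail condition. In dimension one, a stochastic bisection adapts to the instance [27]. Centroids of reweighted log-concave densities appear in [24], and the two-slope penalty is familiar from learning halfspaces with label noise [8].

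Section 2 treats general convex losses and Section 3 treats logistic regression. The proofs are gathered in Section 4.

## 2. Ridge regression with a convex loss

### 2.1. Framework

Let $Z,Z_1,\dots,Z_n$ be i.i.d. Let $h\mapsto g(h,z)$ be a finite convex function on $\mathbb R^p$, with a measurable subgradient $\nabla g$, such that $g(h,Z)$ is integrable for all $h$. In ridge regression, $Z=(X,Y)$ and
$$g(h,Z)=l(h^TX,Y)+\tfrac\lambda2\,h^TAh, \tag{1}$$
where $A$ is positive semidefinite, so that an intercept may be left unpenalized. The loss $l$ may be non-smooth, as in quantile regression.

We assume that $G(h)=\mathbb E[g(h,Z)]$ has a minimizer $\beta_\lambda$. For $r>0$, set
$$\mathcal E(h)=G(h)-G(\beta_\lambda),\qquad \mathcal S_r=\{h:\mathcal E(h)\le r\},\qquad v(r)=\sup_{h\in\mathcal S_r}\operatorname{Var}\big(g(h,Z)-g(\beta_\lambda,Z)\big).$$

We write $\|u\|_V^2=u^TVu$, $x_+=\max(x,0)$ and $x_-=(-x)_+$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $\delta\in(0,1)$ is a confidence parameter.

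### 2.2. The recursive algorithm

**The basic recursion.** Let $\varphi(x)=x+x_+$, and let $0<\gamma\le\eta$ be the absolute constants of Lemma 1 below. The recursion starts from a Gaussian law $\Pi_0$ on $\mathbb R^p$ and reads the data in batches of size $m$. Round $t=1,\dots,T$ has three steps.

1. Let $\mu$ and $W$ be the mean and covariance of $\Pi_{t-1}$. Compute $\theta_t$ and $V_t$ such that
$$\|\theta_t-\mu\|_{W^{-1}}\le\eta,\qquad \tfrac12W\preceq V_t\preceq2W. \tag{2}$$
2. Choose a threshold $s_t\ge0$. Then read a new batch and let $D_t$ be the average of $\nabla g(\theta_t,Z_i)$ over it.
3. With the convention $a_t=0$ if $D_t=0$, set
$$a_t=\frac{\eta\,D_t}{\max(s_t,\|D_t\|_{V_t})},\qquad \Pi_t(dh)\propto\exp\big(-\varphi(a_t^T(h-\theta_t))\big)\,\Pi_{t-1}(dh). \tag{3}$$

Since $\varphi$ is convex, every $\Pi_t$ is log-concave. The matrix $V_t$ adapts the step to each direction, as the inverse Hessian does in a Newton algorithm.

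**The estimator.** Fix $\tau>0$ and $M\ge3$. Set $\Pi_0=\mathcal N(0,\tau^2I_p/p)$ and $T=\lceil C_0\,p\ln M\rceil$, and let $J$ be the least odd integer above $8\ln(2T)$. To obtain $s_t$, read $J$ additional batches and take the median of the $V_t$-norms of their average subgradients at $\theta_t$.

Run the recursion $B=\lceil\log_2(2/\delta)\rceil$ times on successive parts of the stream, and keep all $BT$ iterates as candidates. Then read $J'$ more batches, where $J'$ is the least odd integer above $32\ln(2BT/\delta)$. Writing $\bar g_j$ for the average loss over the $j$-th of these, return
$$\widehat\beta_n\in\arg\min_{\theta}\ \max_{\theta'}\ \operatorname*{median}_{j\le J'}\big(\bar g_j(\theta)-\bar g_j(\theta')\big), \tag{4}$$
where $\theta$ and $\theta'$ range over the candidates. This is the median-of-means rule of [19]. There are $k=BT(J+1)+J'$ batches in all, and we take $m=\lfloor n/k\rfloor$.

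**Remark 2.1.** *The law $\Pi_t$ is described by the $t$ pairs $(a_j,\theta_j)$. The estimator therefore retains $O(BT(p+J'))$ numbers, and it evaluates the loss or its subgradient $O(nJ')$ times. For generalized linear losses with a diagonal $A$, this means memory $p^2$ and average time $p$ per observation, up to logarithms.*

*In addition, step 1 is performed $BT$ times and the minimum in (4) is computed once. Neither operation reads data. Step 1 requires only constant accuracy, which the sampling algorithms of [21] provide with high probability in time polynomial in $p$ and $T$. Indeed, by Lemma 1, each law is nearly isotropic in the coordinates supplied by the previous round. We assume throughout that (2) holds. The failure probability of a sampler should be added to $\delta$.*

### 2.3. Convergence results

Let $\ell=\ln M\cdot\ln(2p\ln M)$.

**Theorem 1.** *Let $r>0$. Assume that $\|\beta_\lambda\|\le\tau$ and that $\mathcal S_r$ contains the Euclidean ball of centre $\beta_\lambda$ and radius $\tau/M$. If*
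$$n\ \ge\ C\,p\,\ell\,\ln(2/\delta)\left(1+\frac{v(r)}{r^2}\right),$$
*then the estimator (4) satisfies $\mathcal E(\widehat\beta_n)\le r$ with probability at least $1-\delta$.*

The proof is in Section 4.2. The algorithm knows neither $r$ nor $v(r)$, and the variance may be infinite outside $\mathcal S_r$.

The bounds $\tau$ and $M$ can be very crude. For instance, if $l\ge0$, $A=I_p$ and $\nabla^2G\preceq bI_p$, one may take $\tau^2=2G(0)/\lambda$ and $M^2=\max\{9,\,bG(0)/(\lambda r)\}$. The condition number $b/\lambda$ thus appears only inside logarithms.

The term $p\,v(r)/r^2$ cannot be improved in general. For the mean of a standard Gaussian vector, $v(r)=2r$, and order $p/r$ observations are necessary. For particular problems, however, the batch estimator can do better than this bound.

**An efficient version.** To recover the exact first-order behaviour of the batch estimator, we use the gradient correction of [11]. Let $N\le n/3$.

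1. Apply (4), with confidence parameter $\delta/4$, to the first $N$ observations. Call the result $\widetilde\beta$.
2. Let $\overline D$ be the average of $\nabla g(\widetilde\beta,Z_i)$ over the next $n-2N$ observations.
3. Apply (4) in the same way to the last $N$ observations, with the convex loss
$$\widetilde g(h,Z)=g(h,Z)-h^T\nabla g(\widetilde\beta,Z)+h^T\overline D.$$
Call the result $\widehat\beta_n^{\,e}$.

Suppose that $H=\nabla^2G(\beta_\lambda)$ exists and is positive definite, and that $\Sigma=\operatorname{Cov}(\nabla g(\beta_\lambda,Z))\preceq\sigma^2H$ for some $\sigma>0$. Define
$$\varepsilon^2=\frac{\sigma^2p\,\ell}{N\delta},\qquad \mathcal B=\{h:\|h-\beta_\lambda\|_H\le C_1\varepsilon\},\qquad \overline D^{\,*}=\frac1{n-2N}\sum_{i=N+1}^{n-N}\nabla g(\beta_\lambda,Z_i).$$

**Theorem 2.** *Assume that $G$ is twice continuously differentiable near $\mathcal B$, and that for some $\omega\in(0,1/2]$ and all $h\in\mathcal B$,*
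$$(1-\omega)H\preceq\nabla^2G(h)\preceq(1+\omega)H,\qquad \operatorname{Cov}\big(\nabla g(h,Z)-\nabla g(\beta_\lambda,Z)\big)\preceq\omega^2\sigma^2H. \tag{5}$$
*Assume also that $\|h\|\le\tau$ on $\mathcal B$, that $M\ge\tau\|H\|_{op}^{1/2}/(\omega\varepsilon)$, and that $N\ge Cp\ell/\delta$. Then, with probability at least $1-\delta$,*
$$\big\|\widehat\beta_n^{\,e}-\beta_\lambda+H^{-1}\overline D^{\,*}\big\|_H\le C\,\omega\,\varepsilon .$$

The proof is in Section 4.3. The leading term $H^{-1}\overline D^{\,*}$ has covariance $H^{-1}\Sigma H^{-1}/(n-2N)$, although no Hessian is estimated.

### 2.4. Remark on the linear case

Take $l(x,y)=(y-x)^2/2$ in (1), and let $\kappa=\sup_{\|u\|_H=1}\mathbb E[(u^TX)^4]$. With $u=h-\beta_\lambda$, we have $\mathcal E(h)=\|u\|_H^2/2$. The excess loss has standard deviation at most $\sigma\|u\|_H+\sqrt\kappa\,\|u\|_H^2/2$, so that $v(r)\le4\sigma^2r+2\kappa r^2$. Up to logarithms, Theorem 1 then needs $p(1+\kappa+\sigma^2/r)$ observations. Only fourth moments are used, and the dependence on $1/\delta$ is logarithmic.

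## 3. Ridge logistic regression

### 3.1. Framework

Let $X\in\mathbb R^p$, possibly with a constant coordinate, and let $Y\in\{0,1\}$. Set
$$\pi(x)=\frac{e^x}{1+e^x},\qquad \alpha=\pi(1-\pi),\qquad l(x,y)=\ln(1+e^x)-xy,\qquad \Gamma=\mathbb E[XX^T].$$
Write $q_h(x,y)=\exp(-l(h^Tx,y))$. The model is well specified if $\mathbb P(Y=y\mid X)=q_\beta(X,y)$ for some $\beta\in\mathbb R^p$. In that case we measure the error by the squared Hellinger distance
$$\mathcal H(h)=\frac12\,\mathbb E\sum_{y\in\{0,1\}}\Big(\sqrt{q_h(X,y)}-\sqrt{q_\beta(X,y)}\Big)^2 .$$
It controls the fitted probabilities, since $\mathbb E[(\pi(h^TX)-\pi(\beta^TX))^2]\le2\mathcal H(h)$. Some restriction of this kind is natural: without a model, the excess logistic loss of linear predictors admits no fast rate with logarithmic dependence on their norm [14].

### 3.2. An algorithm that chooses the penalty

Here the recursion is applied to the unpenalized loss, and the ridge penalty enters through the initial law.

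We use the selection rule of Baraud and Birgé [3]. Given a finite set of candidates and some fresh observations, let $U(h,h')$ be the empirical mean of
$$\psi_{h,h'}=\frac{\sqrt{q_{h'}}-\sqrt{q_h}}{\sqrt{q_{h'}}+\sqrt{q_h}},$$
and select a candidate that minimizes
$$h\mapsto\max_{h'}U(h,h'). \tag{6}$$

Fix a finite grid $\Lambda\subset(0,\infty)$ and a power of two $K$ with $2\le K\le n/3$. Let $L=|\Lambda|\log_2K$. Split the stream into three consecutive parts of size $\lfloor n/3\rfloor$.

1. On the first part, run $L$ recursions in parallel, one for each $\lambda\in\Lambda$ and each $T\in\{2,4,\dots,K\}$, with
$$\Pi_0=\mathcal N\big(0,(n\lambda)^{-1}I_p\big),\qquad m=\lfloor n/(3T)\rfloor,\qquad s_t=b/m,\qquad b=9\eta/\gamma .$$
2. For each run, select one of its $T$ iterates by (6). Use the first $\lceil n\ln(5T/\delta)/T\rceil$ observations of the second part, or all of them if there are fewer.
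3. On the third part, select one of the $L$ resulting points by (6). Call it $\widehat\beta_n^{\,a}$.

### 3.3. Convergence results

Define
$$k^*=\min_{\lambda\in\Lambda}\Big\{n\lambda\|\beta\|^2+\ln\det\big(I_p+\Gamma/\lambda\big)\Big\}+\ln(2L/\delta).$$

**Theorem 3.** *Assume that the model is well specified, that $\mathbb E\|X\|^2<\infty$, and that $K\ge\min(Ck^*,n/6)$. Then, with probability at least $1-\delta$,*
$$\mathcal H(\widehat\beta_n^{\,a})\le C\,\frac{k^*}{n}.$$

The proof is in Section 4.4. This is the order of the bounds for Bayesian methods with a Gaussian prior [16, 26]. The design may be singular or heavy-tailed, and the classes may be almost separable.

**Remark 3.1.** *If $\Lambda$ contains a value within a factor two of $p/(n\|\beta\|^2)$, then*
$$k^*\le Cp\ln\Big(e+\frac{n\|\beta\|^2\,\mathbb E\|X\|^2}{p^2}\Big)+\ln(2L/\delta).$$
*A dyadic grid and a value of $K$ of order $p$, up to logarithms, are then enough. The algorithm retains $O(L(p+K)^2+L^2)$ numbers. Apart from the computations in (2), its average cost per observation is $O(L(p+K)\ln(5K/\delta)+L^2)$.*

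*The bound also covers $p>n$. Suppose that $\|\beta\|\le1$ and that the $j$-th eigenvalue of $\Gamma$ is at most $j^{-a}$, with $a>1$. If the grid contains a value of order $n^{-a/(a+1)}$, the risk is of order $n^{-a/(a+1)}+\ln(2L/\delta)/n$. The algorithm does not need to know $a$.*

We now drop the model assumption and return to the parameter $\beta_\lambda$ of (1), which is the target in [12]. Suppose that $X$ has fourth moments and that $H$ is positive definite. Choose $\sigma\ge1$ with $\Sigma\preceq\sigma^2H$, and $\kappa\ge1$ such that
$$\mathbb E\big[\alpha(h^TX)(w^TX)^4\big]\le\kappa\quad\text{whenever }\|w\|_H\le1\text{ and }\|h-\beta_\lambda\|_H\le\kappa^{-1/2}. \tag{7}$$
Such constants always exist, and they are invariant under linear reparametrization. For a centred Gaussian design, they are bounded in terms of $\beta_\lambda^T\Gamma\beta_\lambda$ alone.

**Theorem 4.** *Under these conditions, assume that*
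$$\tau\ge\|\beta_\lambda\|+\|H^{-1}\|_{op}^{1/2},\qquad M\ge\tau N\|H\|_{op}^{1/2},\qquad C\kappa\sigma^2p\ell/\delta\le N\le n/3 .$$
*Then, with probability at least $1-\delta$,*
$$\big\|\widehat\beta_n^{\,e}-\beta_\lambda+H^{-1}\overline D^{\,*}\big\|_H\le C\sqrt\kappa\;\frac{\sigma^2p\,\ell}{N\delta}.$$

The proof is in Section 4.5. For fixed $\delta$, as soon as $n\gg\kappa\sigma^2p\ell^2$, one can choose $N=o(n)$ so that the remainder is $o(\sigma\sqrt{p/n})$. For a fixed distribution, the choices $N=\lfloor n^{3/4}\rfloor$, $\tau=n$, $M=n^3$ and $\delta=1/\ln n$ give
$$\sqrt n\,(\widehat\beta_n^{\,e}-\beta_\lambda)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,H^{-1}\Sigma H^{-1}),$$
which is the limit obtained in [12].

## Conclusion

For i.i.d. data and a convex loss, reading the data only once and with nearly quadratic memory costs at most logarithmic factors in the classical batch sample size. In the well-specified logistic model, the penalty can be chosen during that same pass. We have assumed that $n$ is known. For Theorems 1 and 3, restarting at powers of two removes this assumption at the cost of a factor four in the sample size.

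The results are theoretical, and we report no experiments. The moment computations in (2) take polynomial time but are much more expensive than a Riccati update. It remains open whether rank-one updates alone can give the same guarantees.

## 4. Proofs

We write $\mathrm{KL}$ for the Kullback–Leibler divergence. We use the Donsker–Varadhan inequality
$$\int F\,d\rho\le\mathrm{KL}(\rho\|\Pi)+\ln\int e^F\,d\Pi. \tag{8}$$
We also use two facts from [21, Section 5]. Linear images of log-concave laws are log-concave. A real log-concave variable $S$ with mean $0$ and variance $1$ satisfies $\mathbb P(|S|>x)\le e^{1-x}$. Hence $\mathbb E[S^4]\le C$, and Hölder's inequality gives $\mathbb E[S_+]=\mathbb E|S|/2\ge c_1$ for an absolute constant $c_1\in(0,1)$.

### 4.1. Analysis of one round

**Lemma 1.** *There are absolute constants $0<\gamma\le\eta\le1/8$ such that $F_t(h)=\varphi(a_t^T(h-\theta_t))$ satisfies*
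$$\ln\int e^{-F_t}d\Pi_{t-1}\le-\frac\gamma\eta\,\|a_t\|_{V_t},\qquad \ln\int e^{F_t}d\Pi_{t-1}\le1 .$$
*Moreover, the covariances of $\Pi_t$ and $\Pi_{t-1}$ are within an absolute constant factor of each other.*

**Proof.** We may suppose that $a_t\ne0$. Let $\varsigma=\|a_t\|_W$. By (2) and (3),
$$\|a_t\|_{V_t}/\sqrt2\le\varsigma\le\sqrt2\,\eta .$$
Under $\Pi_{t-1}$ we have $a_t^T(h-\theta_t)=\varsigma(S+x_0)$, where $S$ is as above and $|x_0|\le\eta$. Since $\varphi$ is positively homogeneous and $2$-Lipschitz,
$$\mathbb E[F_t]\ge\varsigma(c_1-2\eta),\qquad |F_t|\le2\varsigma(|S|+1).$$
The inequality $e^y\le1+y+y^2e^{|y|}$ and the tail bound on $S$ give
$$\mathbb E[e^{\pm F_t}]\le1\pm\mathbb E[F_t]+C\varsigma^2 .$$
For $\eta$ small enough, it follows that $\mathbb E[e^{-F_t}]\le1-c_1\varsigma/2$ and $\mathbb E[e^{F_t}]\le e$. We take $\gamma=c_1\eta/3$.

The tail bound also gives $\mathbb E[e^{2|F_t|}]\le C$. Hence each of the two laws has a density with bounded second moment with respect to the other. The last claim follows from the Cauchy–Schwarz inequality and the fourth-moment bound for log-concave marginals. ∎

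Fix a reference point $\beta^\circ$. Let $\Delta_t(h)$ be the average of $g(h,Z_i)-g(\beta^\circ,Z_i)$ over the batch that defines $D_t$.

**Lemma 2.** *Let $\rho$ be a law with $\mathrm{KL}(\rho\|\Pi_0)<\infty$, and set $\Phi_t=\mathrm{KL}(\rho\|\Pi_t)$. For $R>0$, let*
$$\xi_t=(R-\Delta_t(\theta_t))_++\int\Delta_t(u)_+\,\rho(du).$$
*For every realization of the data, $\Phi_t\le2\Phi_{t-1}+1$. If $s_t>0$, then also*
$$\Phi_t-\Phi_{t-1}\le-\gamma\,\mathbf 1_{\{\|D_t\|_{V_t}\ge s_t\}}+\frac\eta{s_t}\Big(2\xi_t-R\,\mathbf 1_{\{\|D_t\|_{V_t}\le s_t\}}\Big). \tag{9}$$
*Finally, $D_t=0$ implies $\xi_t\ge R$.*

**Proof.** By (3),
$$\Phi_t-\Phi_{t-1}=\int F_t\,d\rho+\ln\int e^{-F_t}d\Pi_{t-1}.$$
By Lemma 1, the last term is never positive, and it is at most $-\gamma$ when $\|D_t\|_{V_t}\ge s_t>0$. By (8) and Lemma 1, the first term is at most $\Phi_{t-1}+1$. This proves the first claim.

Let $\xi(u)=(R-\Delta_t(\theta_t))_++\Delta_t(u)_+$. By convexity,
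$$D_t^T(u-\theta_t)\le\Delta_t(u)-\Delta_t(\theta_t)\le-R+\xi(u).$$
Integrating in $u$ gives the last claim. Moreover, $\varphi$ is increasing and $\varphi(-R+x)\le-R+2x$ for $x\ge0$. Therefore
$$\int F_t\,d\rho\le\frac{\eta\,(2\xi_t-R)}{\max(s_t,\|D_t\|_{V_t})},$$
which implies (9). ∎

In what follows, $\mathcal F_{t-1}$ denotes the information available before round $t$ reads any data. It includes $\theta_t$ and $V_t$.

### 4.2. Proof of Theorem 1

Take $\beta^\circ=\beta_\lambda$. The number of batches is $k=O(p\ell\ln(2/\delta))$. If the constant in the theorem is large enough, then $m\ge1$ and
$$\operatorname{Var}(\Delta_t(h))\le(r/128)^2\qquad\text{for all }h\in\mathcal S_r. \tag{10}$$
Call a point $\theta$ *bad* if $\mathcal E(\theta)>r/8$. We first show that one run has an iterate that is not bad with probability at least $1/2$.

**Choice of $\rho$.** Let $\rho$ be uniform on the ball of centre $\beta_\lambda$ and radius $r_0=\tau/(256M)$. This ball has volume at least $(2r_0/\sqrt p)^p$, and its points have norm at most $2\tau$. Hence
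$$\Phi_0\le p\ln\frac{\sqrt{2\pi}\,\tau}{2r_0}+2p\le Cp\ln M .$$
Each point of the ball can be written $u=\beta_\lambda+(h-\beta_\lambda)/256$ with $h\in\mathcal S_r$. Convexity gives $\Delta_t(u)\le\Delta_t(h)/256$, so (10) yields
$$\mathbb E[\Delta_t(u)_+]\le r/128. \tag{11}$$

**Control of $\xi_t$.** Suppose that $\theta_t$ is bad. By continuity, there is $w\in(0,1)$ such that $h=\beta_\lambda+w(\theta_t-\beta_\lambda)$ satisfies $\mathcal E(h)=r/8$. Convexity gives $\Delta_t(\theta_t)\ge\Delta_t(h)/w$. Take $R=r/(8w)\ge r/8$. By (10),
$$\mathbb E\big[(R-\Delta_t(\theta_t))_+\mid\mathcal F_{t-1}\big]\le\frac{r}{128w}=\frac R{16}.$$
Together with (11), this gives
$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]\le R/8. \tag{12}$$

**Control of the threshold.** Given $\mathcal F_{t-1}$, the threshold $s_t$ is independent of the batch that defines $D_t$. Call $s_t$ *central* if, given $\mathcal F_{t-1}$ and $s_t$, both events $\{\|D_t\|_{V_t}\le s_t\}$ and $\{\|D_t\|_{V_t}\ge s_t\}$ have probability at least $1/4$.

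If $s_t$ is not central, then at least half of the $J$ norms lie in one of two half-lines, each of probability at most $1/4$. By Hoeffding's inequality, this has probability at most $2e^{-J/8}\le1/T$.

Suppose that $\theta_t$ is bad and that $s_t$ is central. By (12) and the last claim of Lemma 2, the event $D_t=0$ has probability at most $1/8$. Hence $s_t>0$. Then (9) and (12) give
$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal F_{t-1},s_t]\le-\frac\gamma4+\frac\eta{s_t}\Big(\frac R4-\frac R4\Big)=-\frac\gamma4 .$$
When $s_t$ is not central, we use $\Phi_t\le2\Phi_{t-1}+1$. Provided that $T\ge16/\gamma$, we obtain, whenever $\theta_t$ is bad,
$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le(1+1/T)\,\Phi_{t-1}-\gamma/8. \tag{13}$$

**Success of one run.** Let $\Omega_t\in\mathcal F_{t-1}$ be the event that $\theta_1,\dots,\theta_t$ are all bad. Set $x_t=\mathbb E[\Phi_t\mathbf 1_{\Omega_t}]$ and $x_0=\Phi_0$. Since $\Phi_{t-1}\ge0$, inequality (13) gives
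$$x_t\le(1+1/T)\,x_{t-1}-\tfrac\gamma8\,\mathbb P(\Omega_T).$$
Consequently,
$$0\le x_T\le e\,\Phi_0-\tfrac{\gamma T}8\,\mathbb P(\Omega_T).$$
For $C_0$ large enough, $\mathbb P(\Omega_T)\le1/2$. The $B$ runs use independent data. With probability at least $1-\delta/2$, some candidate $\theta^*$ therefore satisfies $\mathcal E(\theta^*)\le r/8$.

**Selection.** Condition on the candidates. For a candidate $\theta\in\mathcal S_r$, let $h_\theta=\theta$. For any other candidate, let $h_\theta$ be the point of the segment $[\beta_\lambda,\theta]$ at which $\mathcal E=r$.

Let $\Delta$ denote the average excess loss over a selection batch. Call that batch *typical* for $\theta$ if $|\Delta(h_\theta)-\mathcal E(h_\theta)|\le r/8$. By (10) and Chebyshev's inequality, this has probability at least $7/8$. By Hoeffding's inequality, every candidate has more than $3J'/4$ typical batches, except on an event of probability at most $BTe^{-J'/32}\le\delta/2$. Any two candidates then share more than $J'/2$ typical batches.

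On the corresponding typical batches we have:

* $\Delta(\theta^*)\le r/4$;
* $\Delta(\theta)\ge-r/8$ for every candidate $\theta$;
* $\Delta(\theta)\ge7r/8$ if $\theta\notin\mathcal S_r$, by convexity.

The criterion in (4) is thus at most $3r/8$ at $\theta^*$, and at least $5r/8$ at every candidate outside $\mathcal S_r$. Hence $\widehat\beta_n\in\mathcal S_r$. ∎

### 4.3. Proof of Theorem 2

**A consequence of Theorem 1.** Let $g'$ be a convex loss whose mean differs from $G$ by an affine function. Suppose that this mean has a minimizer $\beta'$ with $\|\beta'-\beta_\lambda\|_H\le20\varepsilon$. Suppose also that, for some $w\in[\omega,1]$ and all $h\in\mathcal B$,
$$\operatorname{Var}\big(g'(h,Z)-g'(\beta',Z)\big)\le4w^2\sigma^2\|h-\beta'\|_H^2. \tag{14}$$
Let $r=C_2w^2\varepsilon^2$ with $C_2\ge1$, and take $C_1=21+2\sqrt{C_2}$.

By (5), the excess risk of $g'$ on $\mathcal B$ lies between $\|h-\beta'\|_H^2/4$ and $\|h-\beta'\|_H^2$. By convexity, its $r$-sublevel set is contained in $\{\|h-\beta'\|_H^2\le4r\}$, which lies in the interior of $\mathcal B$. By the condition on $M$, that sublevel set contains the Euclidean ball of radius $\tau/M$ around $\beta'$. Finally,
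$$\frac{v(r)}{r^2}\le\frac{16w^2\sigma^2}{r}=\frac{16N\delta}{C_2\,p\,\ell}.$$
Since $\delta\ln(8/\delta)\le3$, Theorem 1 applies to $N$ observations when $C_2$ and $C$ are large enough. With probability at least $1-\delta/4$, its output is within $H$-distance $2\sqrt{C_2}\,w\varepsilon$ of $\beta'$.

**First call.** For any choice of subgradients,
$$g(h,Z)-g(h',Z)=\int_0^1(h-h')^T\nabla g\big(h'+t(h-h'),Z\big)\,dt. \tag{15}$$
By (5) and Minkowski's inequality, (14) holds with $g'=g$, $\beta'=\beta_\lambda$ and $w=1$. Hence $\widetilde\beta\in\mathcal B$ with probability at least $1-\delta/4$.

**The averaged gradient.** Condition on such a $\widetilde\beta$, and let $E=\overline D-\nabla G(\widetilde\beta)$. Then
$$\mathbb E\|\overline D^{\,*}\|_{H^{-1}}^2\le\frac{\sigma^2p}N,\qquad \mathbb E\|E-\overline D^{\,*}\|_{H^{-1}}^2\le\frac{\omega^2\sigma^2p}N .$$
We apply Markov's inequality twice and use $\ell\ge\ln2$. With probability at least $1-\delta/2$,
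$$\|E-\overline D^{\,*}\|_{H^{-1}}\le3\omega\varepsilon,\qquad \|E\|_{H^{-1}}\le5\varepsilon. \tag{16}$$

**Second call.** Condition also on $\overline D$. The mean of $\widetilde g$ is $\widetilde G(h)=G(h)+E^Th$. For $\beta_\lambda+u\in\mathcal B$,
$$\widetilde G(\beta_\lambda+u)-\widetilde G(\beta_\lambda)\ge\tfrac14\|u\|_H^2-5\varepsilon\|u\|_H .$$
So $\widetilde G$ has a minimizer $\beta'$ with $\|\beta'-\beta_\lambda\|_H\le20\varepsilon$. From $\nabla G(\beta')=-E$ and (5),
$$\|\beta'-\beta_\lambda+H^{-1}E\|_H\le20\,\omega\varepsilon. \tag{17}$$

The random part of $\nabla\widetilde g(h,Z)$ is $\nabla g(h,Z)-\nabla g(\widetilde\beta,Z)$. On $\mathcal B$, its covariance is at most $4\omega^2\sigma^2H$. By (15) applied to $\widetilde g$, condition (14) holds with $w=\omega$. Hence $\|\widehat\beta_n^{\,e}-\beta'\|_H\le2\sqrt{C_2}\,\omega\varepsilon$ with probability at least $1-\delta/4$. Combining this with (16) and (17) proves the theorem. ∎

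### 4.4. Proof of Theorem 3

The next lemma is a special case of the theory in [3]. We include its short proof.

**Lemma 3.** *Apply (6) to $L'$ fixed candidates with $n'$ observations. With probability at least $1-\delta'$, the selected point $\widehat h$ satisfies*
$$\mathcal H(\widehat h)\le64\min_h\mathcal H(h)+288\,\frac{\ln(L'/\delta')}{n'} .$$

**Proof.** Let $h$ be a best candidate and let $h'$ be any candidate. We work in $L^2$ of the law of $X$ times counting measure on $\{0,1\}$. Set
$$f=\sqrt{q_\beta},\qquad \bar f=\tfrac12\big(\sqrt{q_h}+\sqrt{q_{h'}}\big),\qquad x^2=2\mathcal H(h),\qquad y^2=2\mathcal H(h'),$$
and write $\psi=\psi_{h,h'}$. Then $|\psi|\le1$, and both $\|f-\bar f\|$ and $\|\bar f\psi\|$ are at most $(x+y)/2$. Moreover,
$$\int\bar f^{\,2}\psi=0,\qquad 2\int f\bar f\,\psi=\frac{x^2-y^2}2 .$$
Writing $f^2=(f-\bar f)^2+2f\bar f-\bar f^{\,2}$, we get
$$\mathbb E[\psi]\le\frac{(x+y)^2}4+\frac{x^2-y^2}2\le\frac54x^2-\frac18y^2,\qquad \mathbb E[\psi^2]=\|f\psi\|^2\le(x+y)^2 .$$

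Let $\zeta=\ln(L'/\delta')/n'$. By Bernstein's inequality, with probability at least $1-\delta'$, every $h'$ satisfies
$$U(h,h')\le\mathbb E[\psi]+(x+y)\sqrt{2\zeta}+2\zeta\le2x^2-\frac{y^2}{16}+18\zeta .$$
By antisymmetry and the definition of $\widehat h$,
$$-U(h,\widehat h)=U(\widehat h,h)\le\max_{h'}U(h,h')\le2x^2+18\zeta .$$
Taking $h'=\widehat h$ in the previous display gives $y^2\le64x^2+576\zeta$. ∎

**Choice of a run.** Let $C_3$ be a large absolute constant, which we take as the constant in the condition on $K$. If $C_3k^*>K$, then $K\ge n/6$, and the result follows from $\mathcal H\le1$. Otherwise, consider the run in which $\lambda$ attains the minimum in $k^*$ and $T$ is the least power of two with $T\ge C_3k^*$.

Take $\beta^\circ=\beta$ and set $S_t=m\Delta_t$. For a fixed $h$, the variable $e^{-S_t(h)}$ is a likelihood ratio, so
$$\mathbb E[e^{-S_t(h)}]=1,\qquad \mathbb E[e^{-S_t(h)/2}]=(1-\mathcal H(h))^m. \tag{18}$$
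Apply (9) with $R=s_t=b/m$. At least one of the two indicators equals one, and $\gamma\le\eta$. Summing over $t$ and using $\Phi_T\ge0$, we obtain
$$\gamma T\le\Phi_0+\frac{2\gamma}9\sum_{t=1}^T\Big((b-S_t(\theta_t))_++\int S_t(u)_+\,\rho(du)\Big). \tag{19}$$
This holds for every realization, so $\rho$ may depend on the data.

**Three deviation bounds.** Let $z=\ln(5/\delta)$. Call $\theta_t$ *bad* if $m\mathcal H(\theta_t)\ge b/2$. Each of the bounds (20), (21) and (22) below holds with probability at least $1-\delta/5$.

First, when $\theta_t$ is bad, (18) gives
$$\mathbb E\big[e^{(b-S_t(\theta_t))_+/2}\mid\mathcal F_{t-1}\big]\le1+e^{b/2-m\mathcal H(\theta_t)}\le2 .$$
By successive conditioning and Markov's inequality,
$$\sum_{t\,:\,\theta_t\text{ bad}}(b-S_t(\theta_t))_+\le2T\ln2+2z. \tag{20}$$

Second, (18) gives $\mathbb E[e^{S_t(u)_-}]\le2$. The batches are independent, so $\mathbb E\int e^{\sum_tS_t(u)_-}\,\Pi_0(du)\le2^T$. By Markov's inequality and (8), simultaneously for all $\rho$,
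$$\sum_t\int S_t(u)_-\,\rho(du)\le\Phi_0+T\ln2+z. \tag{21}$$

Third, let $Q=\sum_{i\le mT}X_iX_i^T$ and $d=\ln\det(I_p+Q/(n\lambda))$. For every positive definite matrix $P$,
$$\mathbb E\det(P+XX^T)=\det(P)\big(1+\operatorname{tr}(P^{-1}\Gamma)\big)\le\det(P+\Gamma).$$
Applying this to one observation at a time gives $\mathbb E[e^d]\le\det(I_p+\Gamma/\lambda)$. Markov's inequality then yields
$$d\le\ln\det(I_p+\Gamma/\lambda)+z. \tag{22}$$

**Choice of $\rho$.** Take $\rho=\mathcal N(\beta,(n\lambda I_p+Q)^{-1})$. The formula for the divergence between Gaussian laws gives
$$\Phi_0\le\tfrac12\big(n\lambda\|\beta\|^2+d\big).$$
Expand $\sum_tS_t$ around $\beta$. The linear term has mean zero under $\rho$, and $\alpha\le1/4$. Therefore
$$\sum_t\int S_t\,d\rho\le\tfrac18\operatorname{tr}\big(Q(n\lambda I_p+Q)^{-1}\big)\le\frac d8 .$$

Suppose that (20), (21) and (22) hold and that all the iterates are bad. Since $(S_t)_+=S_t+(S_t)_-$, inequality (19) gives
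$$\gamma T\le\Phi_0+\frac{2\gamma}9\Big(3T\ln2+3z+\Phi_0+\frac d8\Big)\le\frac{\gamma T}2+Ck^*,$$
where $C$ does not depend on $C_3$. For $C_3$ large enough, this contradicts $T\ge C_3k^*$. Some iterate therefore satisfies
$$\mathcal H(\theta_t)<\frac b{2m}\le\frac{3bT}n=O\Big(\frac{k^*}n\Big).$$

**Selection.** Apply Lemma 3 twice, with $\delta'=\delta/5$, each time conditionally on the preceding data. The additive terms are $O((T+\ln(5T/\delta))/n)$ and $O(\ln(5L/\delta)/n)$. Both are $O(k^*/n)$. The five exceptional events have total probability at most $\delta$. ∎

### 4.5. Proof of Theorem 4

We check the hypotheses of Theorem 2 with $\omega=2C_1\sqrt\kappa\,\varepsilon$. The condition on $N$ ensures that $\omega\le1/2$. Hence $\sqrt\kappa\,\|u\|_H\le1/4$ whenever $\beta_\lambda+u\in\mathcal B$. Fix such a $u$, and write $h_t=\beta_\lambda+tu$ and $\alpha_t=\alpha(h_t^TX)$.

**Stability of the Hessian.** Let $y$ be the supremum of $|w^T(\nabla^2G(h_t)-H)w|$ over $t\in[0,1]$ and $\|w\|_H=1$. We have $|\alpha'|\le\alpha$ and $\mathbb E[\alpha_t(u^TX)^2]\le(1+y)\|u\|_H^2$. By (7) and the Cauchy–Schwarz inequality,
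$$y\le\sup_w\int_0^1\mathbb E\big[\alpha_t\,|u^TX|\,(w^TX)^2\big]\,dt\le\sqrt\kappa\,\|u\|_H\sqrt{1+y}.$$
This first gives $y\le1$, and then $y\le2\sqrt\kappa\,\|u\|_H\le\omega$.

**Stability of the gradient noise.** The random part of $w^T(\nabla g(h_1,Z)-\nabla g(\beta_\lambda,Z))$ is
$$\int_0^1\alpha_t\,(u^TX)(w^TX)\,dt .$$
Since $\alpha_t^2\le\alpha_t$, condition (7) bounds its second moment by $\kappa\|u\|_H^2\le\omega^2\sigma^2$. Thus (5) holds.

**The bounds on $\tau$ and $M$.** On $\mathcal B$ we have $\|u\|_H\le1$, so $\|\beta_\lambda+u\|\le\tau$. Moreover, $\omega\varepsilon\ge2\varepsilon^2\ge1/N$, so the condition on $M$ holds. Theorem 2 bounds the remainder by $C\omega\varepsilon=O(\sqrt\kappa\,\varepsilon^2)$, as claimed. ∎

## References

[1] Agarwal, N., Kale, S., and Zimmert, J. (2021). Efficient methods for online multiclass logistic regression. *arXiv:2110.03020*.

[2] Bach, F. (2014). Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *Journal of Machine Learning Research*, 15:595–627.

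[3] Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *The Annals of Statistics*, 46(6B):3767–3804.

[4] Bercu, B., Godichon, A., and Portier, B. (2020). An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. *SIAM Journal on Control and Optimization*, 58(1):348–367.

[5] Bertsimas, D. and Vempala, S. (2004). Solving convex programs by random walks. *Journal of the ACM*, 51(4):540–556.

[6] Chen, Q., Ding, S., and Fang, C. (2026). Accelerating single-pass SGD for generalized linear prediction. *arXiv:2603.01951*.

[7] Di Gennaro, F., Chakraborty, S., and Zhivotovskiy, N. (2026). Efficient logistic regression with mixture of sigmoids. *arXiv:2604.02920*.

[8] Diakonikolas, I., Gouleakis, T., and Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. In *Advances in Neural Information Processing Systems*.

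[9] Feldman, V., Guzmán, C., and Vempala, S. (2017). Statistical query algorithms for mean vector estimation and stochastic convex optimization. In *ACM-SIAM Symposium on Discrete Algorithms*.

[10] Foster, D. J., Kale, S., Luo, H., Mohri, M., and Sridharan, K. (2018). Logistic regression: the importance of being improper. In *Conference on Learning Theory*.

[11] Frostig, R., Ge, R., Kakade, S. M., and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. In *Conference on Learning Theory*.

[12] Godichon-Baggioni, A., Portier, B., and Lu, W. Recursive ridge regression using second-order stochastic algorithms. Preprint.

[13] Godichon-Baggioni, A., Portier, B., and Sallé, G. (2026). Complexity reduction in online stochastic Newton methods with potential O(Nd) total cost. *arXiv:2602.05460*.

[14] Hazan, E., Koren, T., and Levy, K. Y. (2014). Logistic regression: tight bounds for stochastic and online optimization. In *Conference on Learning Theory*.

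[15] Hoerl, A. E. and Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics*, 12(1):55–67.

[16] Kakade, S. M. and Ng, A. Y. (2004). Online bounds for Bayesian algorithms. In *Advances in Neural Information Processing Systems*.

[17] Koolen, W. M., Grünwald, P., and van Erven, T. (2016). Combining adversarial guarantees and stochastic fast rates in online learning. In *Advances in Neural Information Processing Systems*.

[18] Le Cessie, S. and Van Houwelingen, J. C. (1992). Ridge estimators in logistic regression. *Journal of the Royal Statistical Society: Series C*, 41(1):191–201.

[19] Lecué, G. and Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. *The Annals of Statistics*, 48(2):906–931.

[20] Levin, A. Yu. (1965). On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6:286–290.

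[21] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358.

[22] Marsden, A., O'Carroll, L., Sidford, A., and Zhang, C. (2025). Isotropic noise in stochastic and quantum convex optimization. In *Advances in Neural Information Processing Systems*.

[23] Newman, D. J. (1965). Location of the maximum on unimodal surfaces. *Journal of the ACM*, 12(3):395–398.

[24] Paes Leme, R., Podimata, C., and Schneider, J. (2022). Corruption-robust contextual search through density updates. In *Conference on Learning Theory*.

[25] Shapiro, A., Dentcheva, D., and Ruszczyński, A. (2009). *Lectures on Stochastic Programming: Modeling and Theory*. SIAM.

[26] Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *The Annals of Statistics*, 34(5):2180–2210.

[27] Zhu, Y., Chatterjee, S., Duchi, J., and Lafferty, J. (2016). Local minimax complexity of stochastic convex optimization. In *Advances in Neural Information Processing Systems*.
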